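# A DIRECT PROOF OF STRONG DUALITY IN CONVEX VECTOR OPTIMIZATION WITH DOMINATION STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong duality theorem of Bao, Le, Tammer and Tuan for weakly nondominated solutions of convex vector optimization problems whose domination sets have a common interior direction. The proof covers all three of their constraint qualifications: the Slater condition, the strong quasi relative interior condition with closedness assumptions in Fréchet spaces, and the relative interior condition in finite dimensions. A single algebraic multiplier is constructed and then shown to be continuous, using only the Hahn–Banach and Baire theorems. We correct a sign in the printed Slater condition and make continuity of the objective explicit in the Fréchet case. Examples show that the printed statement fails if either emendation is omitted.

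**Keywords.** Vector optimization; Variable domination structure; Strong duality; Lagrange multiplier; Automatic continuity.

**2020 Mathematics Subject Classification.** 90C29, 90C46, 46A22, 46A30.

## 1. INTRODUCTION

In vector optimization with a domination structure, each point of the objective space carries its own set of directions of deterioration. Eichfelder's monograph [6] develops this theory, including duality for cone-valued structures. For fixed ordering cones, duality is treated by Jahn [9] and in the book by Boţ, Grad and Wanka [4].

Bao, Le, Tammer and Tuan [2] introduced a dual problem for domination sets that need not be cones, using an extension of the Gerstewitz function [7]. Their main result, [2, Theorem 4.2], states that the value of a weakly nondominated solution of a convex problem is weakly maximal for the dual, provided that one of three constraint qualifications holds.

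Their proof, the only one we know, is a reduction to scalar duality. It needs the scalarized objective to be proper and convex [2, Theorem 3.1] and, in the Fréchet case, lower semicontinuous [1]. It also uses a scalar characterization of solutions from [6]. The multiplier then comes from [4, Theorem 3.2.9], which rests on the theory of perturbation functions and their conjugates; see also [3, 15].

The most economical route we know to scalar results of the Fréchet type is that of Simons [13, Sections 1 and 2]. He obtains a continuous seminorm from a Baire category lemma, derives a penalty inequality for that seminorm, and applies the Hahn–Banach–Lagrange theorem.

Our aim is a proof that needs neither the properties of the scalarization nor a scalar duality theorem. We construct the multiplier first and prove its continuity afterwards. The construction is the same under all three qualifications. It yields a linear functional that is bounded below on an explicit convex set containing the constraint cone, and this bound gives positivity at once. Continuity is then immediate in two cases and follows from a short category argument in the third. No conjugate, continuity theorem for convex functions, or penalty inequality is required.

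The two tools are classical, and we prove both in full. Lemma 3.1 is a form of M. Riesz's extension theorem [11]. Lemma 3.2 is a form of the Robinson–Ursescu theorem [12, 14], proved by Banach's successive approximation with convex series; compare Jameson [10]. Algebraic multipliers have also been used for duality in spaces without a topology [5, 8]. Our contribution is the direct reduction of the theorem to these two elementary arguments.

Section 2 fixes the notation, and Section 3 proves the two lemmas. Section 4 contains the duality theorems and compares the hypotheses with those printed in [2]. Section 5 concludes. The separate duality scheme for proper solutions in [2, Section 4.2] is not considered.

## 2. PRELIMINARIES

Let $X$ and $Y$ be real Hausdorff locally convex spaces, and let $Y^*$ be the topological dual of $Y$. For a convex cone $D\subseteq Y$, always containing $0$, put
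$$D^*:=\{u^*\in Y^*: u^*(d)\ge 0\text{ for all }d\in D\}.$$

For a nonempty set $M$, write $\operatorname{cone}M:=\{\lambda z:\lambda\ge0,\ z\in M\}$, and let $\operatorname{lin}M$ be its linear hull. When $0\in M$, the relation $0\in\operatorname{sqri}M$ means that $\operatorname{cone}M$ is a closed linear subspace. The relation $0\in\operatorname{ri}M$ means that $M$ is a neighborhood of $0$ in $\operatorname{lin}M$, and it implies $\operatorname{cone}M=\operatorname{lin}M$.

A *domination structure* is a set-valued map $\mathcal K:Y\rightrightarrows Y$. We use the following condition, keeping its label from [2].

**(C2)** There is $k\in Y$ such that, for all $y\in Y$,
$$k\in\operatorname{int}\mathcal K(y)\quad\text{and}\quad \mathcal K(y)+(0,+\infty)k\subseteq\operatorname{int}\mathcal K(y).$$

**Definition 2.1.** Let $\bar y\in E\subseteq Y$. With respect to $\mathcal K$, the point $\bar y$ is

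(i) *weakly nondominated* in $E$ if $\bar y\notin y+\operatorname{int}\mathcal K(y)$ for all $y\in E$;

(ii) *weakly maximal* in $E$ if $E\cap(\bar y+\operatorname{int}\mathcal K(\bar y))=\emptyset$.

For $f,g:X\to Y$, set
$$F(x):=f(x)+\mathcal K(f(x)),\qquad G(x):=g(x)+D,\qquad \operatorname{epi}g:=\{(x,z):z\in G(x)\}.$$

**Definition 2.2.** A map $\Phi:X\rightrightarrows Y$ is *convex* on a convex set $\Omega\subseteq X$ if
$$(1-\lambda)\Phi(x_1)+\lambda\Phi(x_2)\subseteq\Phi((1-\lambda)x_1+\lambda x_2)$$
for all $x_1,x_2\in\Omega$ and $\lambda\in(0,1)$. We call $f$ *$\mathcal K$-convex* on $\Omega$ if $F$ is convex on $\Omega$, and $g$ *$D$-convex* on $\Omega$ if $G$ is convex on $\Omega$.

We use two standard forms of the Hahn–Banach theorem. A real-valued sublinear function has a linear minorant, and a continuous linear functional on a subspace of $Y$ extends to an element of $Y^*$. We also recall that a linear functional bounded below on a nonempty open set is continuous.

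## 3. TWO LEMMAS ON CONVEX SETS

The first lemma produces the multiplier and involves no topology.

**Lemma 3.1.** *Let $C\subseteq Y\times\mathbb R$ be nonempty and convex, with projection $M$ onto $Y$. Suppose that $L:=\operatorname{cone}M$ is a linear subspace and that $C$ contains no point $(0,t)$ with $t<0$. Then there is a linear functional $u:L\to\mathbb R$ such that*
$$t+u(z)\ge0\quad\text{for all }(z,t)\in C. \tag{3.1}$$

*Proof.* The convex cone $P:=\operatorname{cone}C$ projects onto $L$ and contains no point $(0,t)$ with $t<0$. For $z\in L$, put
$$p(z):=\inf\{t:(z,t)\in P\}.$$
Choose $s$ with $(-z,s)\in P$. Every $(z,t)\in P$ satisfies $t+s\ge0$, so $p(z)$ is finite. Since $P$ is a convex cone, $p$ is sublinear. The Hahn–Banach theorem gives a linear $u$ with $-u\le p$, which implies (3.1). □

The second lemma is needed only in the Fréchet case.

**Lemma 3.2.** *Let $\pi:W\to L$ be a continuous linear map between Fréchet spaces. If $H\subseteq W$ is closed and convex, $0\in H$ and $\operatorname{cone}\pi(H)=L$, then $\pi(H)$ is a neighborhood of $0$ in $L$.*

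*Proof.* Take a base $V_1\supseteq V_2\supseteq\cdots$ of convex neighborhoods of $0$ in $W$, and put $B_n:=\operatorname{cl}\pi(H\cap V_n)$. Small positive multiples of any point of $H$ lie in $H\cap V_n$, so $B_n$ is absorbing. By Baire's theorem, the closed, convex, symmetric and absorbing set $B_n\cap(-B_n)$ has an interior point, and hence is a neighborhood of $0$.

Consequently, for $z\in B_n$, the neighborhood $z-\frac12B_{n+1}$ of $z$ meets $\pi(H\cap V_n)$. Starting from any $z_1\in B_1$, we can therefore choose $w_n\in H\cap V_n$ and $z_{n+1}\in B_{n+1}$ with $z_n=\pi(w_n)+\frac12z_{n+1}$. This gives
$$\tfrac12z_1=\pi\Big(\sum_{n=1}^N2^{-n}w_n\Big)+2^{-N-1}z_{N+1}.$$
By convexity, the partial sums lie in $H$, and $\sum_{n=N}^{N'}2^{-n}w_n\in V_N$ for $N'\ge N$. Thus the partial sums are Cauchy and converge to some $w\in H$. Moreover, $z_N\to0$, because each closed neighborhood of $0$ in $L$ contains $\pi(V_N)$, and hence $B_N$, for large $N$. It follows that $\frac12z_1=\pi(w)$. Therefore $\frac12B_1\subseteq\pi(H)$. □

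## 4. DUALITY WITH RESPECT TO A DOMINATION STRUCTURE

**The standing assumptions.** The set $\Omega\subseteq X$ is nonempty and convex, $D\subseteq Y$ is a convex cone, and $\mathcal K$ satisfies (C2) with a fixed vector $k$. On $\Omega$, the function $f:X\to Y$ is $\mathcal K$-convex and the function $g:X\to Y$ is $D$-convex.

The primal problem is
$$\mathcal K\text{-minimize } f(x)\quad\text{subject to}\quad x\in\mathcal S:=\{x\in\Omega:g(x)\in-D\}. \tag{P}$$
A point $\bar x\in\mathcal S$ is a *weakly nondominated solution* if $f(\bar x)$ is weakly nondominated in $f(\mathcal S)$. Equivalently, $f(\bar x)\notin\operatorname{int}F(x)$ for all $x\in\mathcal S$.

Following [2], define
$$T_\xi(y):=\inf\{t\in\mathbb R:\xi+tk\in y+\mathcal K(y)\},\qquad\inf\emptyset:=+\infty.$$
The dual problem is to maximize, with respect to $\mathcal K$, over the set
$$\mathcal S_D:=\{y\in Y:\exists u^*\in D^*\ \ \forall x\in\Omega,\ \ T_y(f(x))+u^*(g(x))\ge0\}.$$
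By the definition of an infimum, $y\in\mathcal S_D$ if and only if some $u^*\in D^*$ satisfies
$$t+u^*(g(x))\ge0\quad\text{whenever }x\in\Omega\text{ and }y+tk\in F(x). \tag{4.1}$$

### 4.1. Weak and strong duality

We first reprove the part of [2, Theorem 4.1] that we need.

**Theorem 4.1.** (Weak duality) *Under the standing assumptions, $\mathcal S_D\cap\operatorname{int}F(x)=\emptyset$ for every $x\in\mathcal S$.*

*Proof.* If $y$ belonged to this intersection, then $y-\varepsilon k\in F(x)$ for some $\varepsilon>0$. By (4.1), $u^*(g(x))\ge\varepsilon$ for some $u^*\in D^*$, contradicting $g(x)\in-D$. □

The Fréchet case involves the following closedness condition from [2].

**(C5)** If $y_n\in f(\Omega)$, $v_n\in\mathcal K(y_n)$ and $(y_n,v_n)\to(y,v)$, then $y\in f(\Omega)$ and $v\in\mathcal K(y)$.

**Theorem 4.2.** (Strong duality; cf. [2, Theorem 4.2]) *Under the standing assumptions, let $\bar x$ be a weakly nondominated solution of* (P). *Put $\bar y:=f(\bar x)$ and*
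$$M:=g\big(\{x\in\Omega:T_{\bar y}(f(x))<+\infty\}\big)+D.$$
*Suppose that one of the following holds.*

(i) *There is $x'\in\Omega$ with $g(x')\in-\operatorname{int}D$.*

(ii) *$X$ and $Y$ are Fréchet spaces, $\Omega$ and $\operatorname{epi}g$ are closed, $f$ is continuous on $\Omega$,* (C5) *holds, and $0\in\operatorname{sqri}M$.*

(iii) *$\operatorname{lin}M$ is finite dimensional and $0\in\operatorname{ri}M$.*

*Then $\bar y$ belongs to $\mathcal S_D$ and is weakly maximal in $\mathcal S_D$ with respect to $\mathcal K$.*

*Proof.* By Theorem 4.1 with $x=\bar x$, it suffices to show that $\bar y\in\mathcal S_D$. Consider
$$C:=\{(z,t):\exists x\in\Omega,\ z\in G(x),\ \bar y+tk\in F(x)\},\qquad A:=\{z:(z,1)\in C\}.$$
The set $C$ is convex because $F$ and $G$ are, and its projection onto $Y$ is $M$. Since $D\subseteq G(\bar x)$ and $\bar y+k\in\operatorname{int}F(\bar x)$, we have
$$D\subseteq A\subseteq M\subseteq g(\Omega)+D.$$

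*Step 1: the last three sets generate the same linear subspace.* Let $x\in\Omega$ and $z\in G(x)$, and pick $b\in F(x)$. For small $\lambda>0$, the point $a:=(\bar y+k-\lambda b)/(1-\lambda)$ lies in $F(\bar x)$. With $x_\lambda:=(1-\lambda)\bar x+\lambda x$, convexity and $0\in G(\bar x)$ give
$$\bar y+k=(1-\lambda)a+\lambda b\in F(x_\lambda),\qquad \lambda z\in G(x_\lambda).$$
Thus $\lambda z\in A$, and so
$$L:=\operatorname{cone}A=\operatorname{cone}M=\operatorname{cone}(g(\Omega)+D). \tag{4.2}$$
In case (i), $g(x')+D$ is a neighborhood of $0$, so $L=Y$. In cases (ii) and (iii), $L$ is a linear subspace by hypothesis.

*Step 2: the multiplier.* Suppose that $(0,t)\in C$ with $t<0$. Then some $x\in\mathcal S$ satisfies $\bar y\in F(x)-tk\subseteq\operatorname{int}F(x)$ by (C2), contradicting the choice of $\bar x$. Hence Lemma 3.1 gives a linear $u:L\to\mathbb R$ satisfying (3.1). In particular,
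$$u\ge-1\quad\text{on }A. \tag{4.3}$$
Since $A$ contains the cone $D$, it follows that $u\ge0$ on $D$.

*Step 3: continuity.* In case (i), $u$ is continuous because it is nonnegative on $\operatorname{int}D\neq\emptyset$. In case (iii), it is continuous because $L$ is finite dimensional.

In case (ii), $L$ is closed in $Y$ and is therefore a Fréchet space. The convex set
$$\Omega_1:=\{x\in\Omega:\bar y+k\in F(x)\}$$
is closed. Indeed, if $\Omega_1\ni x_n\to x$, then $x\in\Omega$ and $f(x_n)\to f(x)$, and (C5) applies to the pairs $(f(x_n),\bar y+k-f(x_n))$. Thus $\operatorname{epi}g\cap(\Omega_1\times Y)$ is a closed convex subset of $X\times L$ that contains $(\bar x,0)$ and projects onto $A$. Translate it by $(-\bar x,0)$ and apply Lemma 3.2 to the projection $X\times L\to L$, using (4.2). We find that $A$ is a neighborhood of $0$ in $L$, so $u$ is continuous by (4.3).

In every case, $u$ extends to some $u^*\in Y^*$, and $u^*\in D^*$ by Step 2. If $x\in\Omega$ and $\bar y+tk\in F(x)$, then $(g(x),t)\in C$. Hence (3.1) gives (4.1) for $y=\bar y$, and $\bar y\in\mathcal S_D$. □

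### 4.2. Discussion of the hypotheses

Nothing in this subsection is used in the proof above.

**Remark 4.1.** Several assumptions of [2] were not needed:

- condition (C1), that every $\mathcal K(y)$ is closed, pointed and proper;
- condition (C3), which excludes the value $-\infty$ for $T_\xi$;
- pointedness and properness of $D$;
- nonemptiness of $\mathcal S_D$;
- finite dimensionality of $X$ and $Y$ in (iii).

The sets $\operatorname{dom}f$ and $\operatorname{dom}g$ appearing in [2] equal $X$, since both functions are $Y$-valued.

**Remark 4.2.** In (ii), closedness of $\Omega$, continuity of $f$ and (C5) serve only to make $\Omega_1$ closed, and may be replaced by that single requirement. If the domination sets are closed, as in [2], then (C2) gives
$$\Omega_1=\{x\in\Omega:T_{\bar y}(f(x))\le1\}.$$
In that setting, the proof therefore also applies when continuity of $f$ and (C5) are replaced by lower semicontinuity of $T_{\bar y}\circ f$ on $\Omega$.

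Theorem 4.2 emends the printed statement in two places. First, the Slater condition appears in [2] as $g(x')\in\operatorname{int}D$. Second, continuity of $f$ is assumed together with (C5) in [2, Proposition 4.2], which supplies the lower semicontinuity for case (ii), but it is not repeated in the theorem. The following examples satisfy all standing assumptions of [2] and show that both literal readings are false.

**Example 4.1.** Let $X=Y=\Omega=\mathbb R$, $D=\mathbb R_+$, $\mathcal K\equiv\mathbb R_+$, $k=1$, $f(x)=x$ and $g(x)=x^2$. Then $g(1)\in\operatorname{int}D$, and the only feasible point $\bar x=0$ is weakly nondominated. However,
$$\mathcal S_D=\{y:\exists u\ge0\ \ \forall x\in\mathbb R,\ \ x-y+ux^2\ge0\}=(-\infty,0),$$
which does not contain $f(\bar x)=0$.

**Example 4.2.** Let $X=Y=\Omega=\ell^\infty$, $\mathcal K\equiv\ell^\infty_+$, $k=(1,1,\dots)$ and $D=\mathbb R_+k$. Choose a discontinuous linear functional $\varphi$ with $\varphi(k)=0$, and put
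$$f(x):=\max\{\varphi(x),-1\}\,k,\qquad g(x):=x.$$
Then $f$ is $\mathcal K$-convex, $f(\Omega)=[-1,+\infty)k$ is closed, and $M=Y$. All requirements of (ii) hold except continuity of $f$. Also $-k\in\mathcal S_D$, with multiplier $0$. Since $f$ vanishes on $\mathcal S=-D$, the point $\bar x=0$ is weakly nondominated.

If $f(\bar x)=0$ belonged to $\mathcal S_D$, some $u^*\in Y^*$ would satisfy
$$\max\{\varphi(x),-1\}+u^*(x)\ge0\quad\text{for all }x\in X.$$
Replacing $x$ by $\pm\varepsilon x$ with $\varepsilon>0$ small gives $\varphi=-u^*$, contradicting the discontinuity of $\varphi$.

## 5. CONCLUSION

For convex problems satisfying (C2) and one of the three qualifications of Theorem 4.2, strong duality follows from one convex set $C$ and its section $A$. The Hahn–Banach theorem applied to $C$ gives the multiplier, and the bound $u\ge-1$ on $A$ gives its positivity and, where this is not automatic, its continuity. The nonlinear scalarization enters only through its definition. By (4.2), the subspace on which the multiplier is constructed depends only on $\Omega$, $g$ and $D$.
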